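# A short proof of finite convergence under weak sharpness for monotone generalized variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** Al-Homidan, Ansari and Burachik considered a monotone set-valued variational inequality in a Hilbert space whose solution set is nonempty, closed, convex and weak sharp. They proved that a feasible sequence eventually lies in the solution set if and only if zero belongs to the inner limit of its projected residuals. We derive this theorem from one identity, which writes a positive multiple of the squared distance to the solution set as a sum of three nonpositive terms. The only result used is the projection theorem. We also show that their companion theorem for non-monotone maps is false as stated, and we prove it under stronger hypotheses.

**Keywords** Generalized variational inequalities · Weak sharp solutions · Monotone operators · Metric projection · Finite convergence

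**Mathematics Subject Classification** 49J40 · 47J20 · 47H05 · 90C33

## 1 Introduction

In 1976, Rockafellar [10, Theorem 3] showed that the exact proximal point algorithm terminates when zero is interior to a value of the operator. Ferris [7] obtained finite termination for convex functions with a sharp set of minimizers, and Burke and Ferris [5] described such sets by an inclusion involving tangent and normal cones. Marcotte and Zhu [8] carried this geometric condition over to single-valued variational inequalities. Finite convergence was studied further by Zhou and Wang [13], by Matsushita and Xu [9] and, for maximally monotone maps in finite dimensions, by Xiong and Li [12]. Al-Homidan, Ansari and Burachik [1, Theorem 3] gave a necessary and sufficient condition for it in Hilbert spaces, for any monotone set-valued map whose solution set is nonempty, closed, convex and weak sharp. Their theorem is the subject of this paper.

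The shortest arguments known to us are the one in [1] and its single-valued counterpart by Al-Homidan, Ansari and Nguyen [2, Theorem 4.2]. Both first convert weak sharpness into a growth inequality on a cone. They then invoke a formula of Calamai and Moré [6], which expresses the norm of a projection as the value of an extremal problem. Finally, they reach a contradiction by estimating along the normalized directions of a subsequence.

The proof given here needs none of these steps. We perturb the negative residual slightly, apply the definition of weak sharpness to the perturbed vector, and take one inner product. The idea of comparing a point with its nearest solution through monotonicity is due to Ferris [7]; Remark 2 gives the details of what is borrowed.

Section 2 fixes the notation. Section 3 recalls weak sharpness and contains the argument just described. In Sect. 4, we deduce [1, Theorem 3] at full strength. We then prove a corrected form of the non-monotone result [1, Theorem 4] and give counterexamples to its original form.

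## 2 Formulation, preliminaries and notation

Throughout, $H$ is a real Hilbert space with closed unit ball $B$, the set $C\subset H$ is nonempty, closed and convex, and $F:H\rightrightarrows H$ has domain $D(F):=\{x:F(x)\ne\emptyset\}$. The *generalized variational inequality problem* asks for $x\in C$ and $u\in F(x)$ such that

$$\langle u,y-x\rangle\ge0\quad\text{for all } y\in C. \tag{1}$$

The set of all such $x$ is denoted by $\bar S$. The map $F$ is *monotone* if $\langle u-w,x-z\rangle\ge0$ whenever $u\in F(x)$ and $w\in F(z)$.

The *polar* of $K\subset H$ is $K^\circ:=\{n:\langle n,v\rangle\le0\text{ for all }v\in K\}$. For a closed convex set $K$ and $x\in K$, the *tangent* and *normal cones* are the closed convex cones

$$T_K(x):=\operatorname{cl}\bigcup_{\lambda>0}\lambda(K-x),\qquad N_K(x):=(K-x)^\circ .$$

We use the projection theorem [3, Chapter 3]: if $K$ is nonempty, closed and convex, then each $y\in H$ has a unique nearest point $P_K(y)$ in $K$, and a point $q\in K$ equals $P_K(y)$ if and only if

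$$\langle y-q,v-q\rangle\le0\quad\text{for all } v\in K. \tag{2}$$

The set of *residuals* at $x\in C$ is

$$R(x):=P_{T_C(x)}(-F(x))=\{P_{T_C(x)}(-u):u\in F(x)\}.$$

**Definition 1** The *inner limit* of a sequence of sets $A_k\subset H$ is

$$\liminf_{k\to\infty}A_k:=\{y\in H:\operatorname{dist}(y,A_k)\to0\}.$$

The next definition is needed only in Sect. 4.2.

**Definition 2** The map $F$ is

(a) *inner-semicontinuous* at $x$ if $F(x)\subset\liminf_k F(x_k)$ whenever $x_k\to x$;

(b) *Lipschitz continuous* on $U$ if there is $\kappa>0$ such that $F(x)\subset F(x')+\kappa\|x-x'\|B$ for all $x,x'\in U$;

(c) *uniformly continuous* on $U$ if for each $\varepsilon>0$ there is $\delta>0$ such that $F(x)\subset F(x')+\varepsilon B$ for all $x,x'\in U$ with $\|x-x'\|<\delta$.

**Remark 1** We make explicit two conventions on which the proofs in [1] rely.

First, Definition 1 is the usual inner limit, and it is the one used in [1, (36)]. The formula printed in [1, Definition 1] has a lower limit of the distances in place of their limit. With that formula, a sequence alternating between a solution and a non-solution would contradict [1, Theorem 3].

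Second, $\bar S$ is understood to be nonempty, since [1] projects onto it. Otherwise $C=H=\mathbb R$, $F(x)=\{e^x\}$ and $x_k=-k$ would be a counterexample.

## 3 Weak sharp solutions and small residuals

For $z\in\bar S$, put $V(z):=T_C(z)\cap N_{\bar S}(z)$.

**Definition 3** ([1, Definition 5]) The set $\bar S$ is *weak sharp with parameter* $\alpha>0$ if

$$\alpha B\subset F(z)+V(z)^\circ\quad\text{for all } z\in\bar S. \tag{3}$$

The following proposition is the core of the proof.

**Proposition 1** *Let $F$ be monotone, and let $\bar S$ be nonempty, closed, convex and weak sharp with parameter $\alpha$. If $x\in C$ has a residual $p\in R(x)$ with $\|p\|<\alpha$, then $x\in\bar S$.*

*Proof* Write $p=P_{T_C(x)}(-u)$ with $u\in F(x)$, and put $z:=P_{\bar S}(x)$ and $d:=x-z$. Choose $t>0$ so small that $td-p\in\alpha B$. By (3), $td-p=w+n$ for some $w\in F(z)$ and $n\in V(z)^\circ$. Hence

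$$t\|d\|^2=\langle w-u,d\rangle+\langle n,d\rangle+\langle u+p,d\rangle. \tag{4}$$

Each term on the right is nonpositive:

- For the first, this is monotonicity.
- For the second, $d\in C-z\subset T_C(z)$ and $d\in N_{\bar S}(z)$ by (2), so $d\in V(z)$.
- For the third, the convex cone $T_C(x)$ contains $p$ and $z-x=-d$, so (2) applies with $y=-u$, $q=p$ and $v=p-d$.

Thus $d=0$, that is, $x=z\in\bar S$. □

**Remark 2** For subdifferentials of convex functions, the principle that a small residual forces exact optimality is due to Ferris [7]. Bento and Cruz Neto [4, Proposition 3.3] present his argument on Hadamard manifolds. It uses the same point $z$, tests a subdifferential characterization of sharpness at $\alpha d/\|d\|$, and ends with a norm estimate. Our test vector $td-p$ is instead adapted from the folklore observation that an interior point of one value of a monotone operator belongs to no other value. With this choice only signs have to be checked, and the extremal formula [1, Lemma 1] is not needed.

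**Remark 3** Let $C=H=\mathbb R$ and let $F$ be the subdifferential of $|\cdot|$. Then $\bar S=\{0\}$, $V(0)=\mathbb R$, and (3) holds with $\alpha=1$. Every $x\ne0$ has a residual of norm $1$, so the strict inequality in Proposition 1 cannot be relaxed.

This example gives a further reason to bypass the growth inequality. It is asserted in [1, Proposition 4] that a single $\bar u\in F(z)$ satisfies $\langle\bar u,v\rangle\ge\alpha\|v\|$ for all $v\in V(z)$, which is impossible here. One must let $\bar u$ depend on $v$. That weaker statement suffices for the proof of [1, Theorem 3].

## 4 Finite convergence analysis

### 4.1 Monotone maps

Theorems 1–3 below correspond to the theorems with the same numbers in [1]. We start with necessity, for which the argument is the standard one.

**Theorem 1** *Let $\{x_k\}\subset C\cap D(F)$. If $x_k\in\bar S$ for all large $k$, then*

$$0\in\liminf_{k\to\infty}P_{T_C(x_k)}(-F(x_k)). \tag{5}$$

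*Proof* If $x$ and $u$ solve (1), then $\langle-u,v\rangle\le0$ for all $v\in T_C(x)$, so $P_{T_C(x)}(-u)=0$ by (2). Hence $0\in R(x_k)$ for all large $k$. □

**Theorem 2** *Let $F$ be monotone, and let $\bar S$ be nonempty, closed, convex and weak sharp with parameter $\alpha$. If $\{x_k\}\subset C\cap D(F)$ satisfies (5), then $x_k\in\bar S$ for all large $k$.*

*Proof* By (5), $\operatorname{dist}(0,R(x_k))<\alpha$ for all large $k$. Apply Proposition 1. □

Together, these give the theorem of Al-Homidan, Ansari and Burachik.

**Theorem 3** *Let $F:H\rightrightarrows H$ be monotone, and let $\bar S$ be nonempty, closed, convex and weak sharp. A sequence $\{x_k\}\subset C\cap D(F)$ lies in $\bar S$ for all large $k$ if and only if (5) holds.*

### 4.2 Non-monotone maps

In [1, Theorem 4], the assumptions on $\bar S$ are kept, monotonicity is dropped, and the sequence is required to satisfy

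$$\operatorname{dist}(x_k,\bar S)\to0\quad\text{and}\quad\liminf_{k\to\infty}R(x_k)=\{0\}. \tag{6}$$

Finite convergence is then claimed under either of the following assumptions.

(A1) $F$ is Lipschitz continuous on $C\cap D(F)$.

(A2) $\dim H<\infty$, $F(\bar S)$ is bounded, and $F$ is closed-valued and inner-semicontinuous at each point of $\bar S$.

Both claims fail, as Examples 1–3 show. The proof in [1] infers from (6) that *every* selection of residuals tends to zero, which does not follow. Under (A2), it also uses inner-semicontinuity uniformly along a moving sequence of solutions. We therefore assume the property of the residuals outright and add two conditions to (A2).

**Theorem 4** *Let $\bar S$ be nonempty, closed, convex and weak sharp with parameter $\alpha$. Let $\{x_k\}\subset C\cap D(F)$ satisfy*

$$\operatorname{dist}(x_k,\bar S)\to0\quad\text{and}\quad\sup_{p\in R(x_k)}\|p\|\to0. \tag{7}$$

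*Suppose that one of the following holds.*

(B1) *$F$ is uniformly continuous on $C\cap D(F)$, as is the case under* (A1).

(B2) *Assumption* (A2) *holds, $\{x_k\}$ is bounded, and $\{(z,w):z\in\bar S,\ w\in F(z)\}$ is closed.*

*Then $x_k\in\bar S$ for all large $k$.*

*Proof* Otherwise, after passing to a subsequence, no $x_k$ lies in $\bar S$. Put $z_k:=P_{\bar S}(x_k)$ and $d_k:=x_k-z_k$, so that $0\ne d_k\to0$. By (3),

$$\alpha d_k/\|d_k\|=w_k+n_k,\qquad w_k\in F(z_k),\quad n_k\in V(z_k)^\circ .$$

Along a further subsequence, $\operatorname{dist}(w_k,F(x_k))\to0$. Under (B1) this follows from $d_k\to0$. Under (B2) we may assume that $(z_k,w_k)\to(\bar z,\bar w)$, where $\bar z\in\bar S$ and $\bar w\in F(\bar z)$. Then $x_k\to\bar z$, and inner-semicontinuity gives $\operatorname{dist}(\bar w,F(x_k))\to0$, which yields the claim.

Choose $u_k\in F(x_k)$ with $w_k-u_k\to0$, and put $p_k:=P_{T_C(x_k)}(-u_k)$. By (7), $p_k\to0$. Now

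$$\alpha\|d_k\|=\langle w_k-u_k-p_k,d_k\rangle+\langle n_k,d_k\rangle+\langle u_k+p_k,d_k\rangle .$$

The last two terms are nonpositive for the same reasons as in (4), and those reasons did not involve monotonicity. Hence $\alpha\le\|w_k-u_k-p_k\|\to0$, a contradiction. □

**Remark 4** This proof follows the plan of [1], where the passage from Lipschitz to uniform continuity is also noted [1, Remark 9]. Wang et al. [11, Definition 4] treat monotone and continuous problems together, in finite dimensions, through a condition on the first term on the right of (4).

The first example shows that (6) cannot replace (7) under (A1).

**Example 1** Let $H=\mathbb R^2$, $C=\mathbb R\times[0,\infty)$ and

$$F(a,b):=\{(0,b),\,(a,1)\}.$$

This map is closed-valued and Lipschitz continuous with constant $1$. We have $0\in F(a,b)$ exactly when $b=0$, and points with $b>0$ are interior to $C$. Thus $\bar S=\mathbb R\times\{0\}$. For $z\in\bar S$ we have $V(z)^\circ=\mathbb R\times(-\infty,0]$, so (3) holds with $\alpha=1$.

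For $x_k:=(k,1/k)$,

$$R(x_k)=\{(0,-1/k),\,(-k,-1)\}.$$

Hence $\operatorname{dist}(y,R(x_k))\to\|y\|$ for every $y$, and (6) holds under either reading of the inner limit in Remark 1. Yet no $x_k$ is a solution.

The next two examples satisfy (A2) and (7), and therefore also (6). They show that neither of the conditions added in (B2) can be omitted.

**Example 2** With the same $H$ and $C$, let

$$F(a,b):=\Big\{\Big(0,\frac1{1+a^2b^2}\Big)\Big\}.$$

Again $\bar S=\mathbb R\times\{0\}$, and (3) holds with $\alpha=1$. The map is single-valued and continuous, and $F(\bar S)=\{(0,1)\}$. The points $x_k:=(k^2,1/k)$ are not solutions, but they satisfy (7) because $R(x_k)=\{(0,-1/(1+k^2))\}$. All of (B2) holds except the boundedness of $\{x_k\}$.

**Example 3** Let $H=\mathbb R^2$ and $C=[0,\infty)^2$. Put $\lambda(a,b):=2|ab|/(a^2+b^2)$, with $\lambda(0,0):=0$, and

$$F(a,b):=\{-(a-b)^2(1,1)+\mu(1,-1):|\mu|\le\lambda(a,b)\}.$$

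Taking $y=x+(1,1)$ in (1) shows that a solution $x=(a,b)$ has $a=b$. Conversely, $0\in F(a,a)$. Thus $\bar S=\{(a,a):a\ge0\}$.

At a nonzero $z\in\bar S$, the set $F(z)$ is the segment with endpoints $\pm(1,-1)$, and $V(z)^\circ=\mathbb R(1,1)$. At the origin, $F(0)=\{0\}$ and $V(0)^\circ=\mathbb R^2$. So (3) holds with $\alpha=1$, and $F(\bar S)$ is bounded.

The map is closed-valued. It is inner-semicontinuous away from the origin because $\lambda$ is continuous there, and at the origin by the choice $\mu=0$. The points $x_k:=(1/k,0)$ are not solutions, but they converge to $0\in\bar S$ and have $R(x_k)=\{k^{-2}(1,1)\}$. Thus (7) holds, as does all of (B2) except the closedness of the graph over $\bar S$.
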